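\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\renewcommand{\thethm}{\Alph{thm}}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{\top}
\newcommand{\atd}{A$^\top$TD}

\title{Linear Rates for Gradient TD with One Step-size:\\
Short Proofs using Quadratic Growth and a Weighted Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Impression GTD \citep{yao} is a gradient temporal difference method with a single step-size. Yao's main result is that it and three related algorithms converge linearly to a neighborhood of the TD solution. The argument derives an SGD rate under $L$-$\lambda$ smoothness from five auxiliary lemmas, and then checks that condition for GTD.

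We give short proofs of the two rates, independent of each other. The SGD recursion follows, in a sharper form, by inserting quadratic growth into the usual expansion of a square. The GTD rates need no loss function, convexity or smoothness condition. They follow by expanding the square in a norm where the drift of the update matches its multiplicative noise. Some of the printed claims are false, so no proof of them is possible. We give counterexamples and prove corrected statements. For Impression GTD, the printed batch size, step-size and rate all survive, at the cost of a constant factor on the initial error.
\end{abstract}

\section{Introduction}\label{sec:intro}
Temporal difference (TD) learning with linear features can diverge when the data come from a policy other than the one being evaluated. Gradient TD (GTD) methods \citep{gtd,tdc} avoid this by descending an objective such as $\norm{A\theta+b}^2$. Its gradient is a product of two expectations, and classical GTD tracks one of them with a second iterate and a second step-size. \citet{yao} instead estimates the two factors from independent batches, which leaves one step-size.

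The main result of that paper is a linear rate. It has a general form for SGD (Yao's Theorem 2) and a specific form for four GTD algorithms (Yao's Theorem 3). We want a proof that meets three requirements:
\begin{enumerate}
\item It uses only elementary facts and borrows no lemma.
\item It keeps the printed constants.
\item Where it changes a statement, an example shows that a change is necessary.
\end{enumerate}

Sections~\ref{sec:background} and~\ref{sec:gtd} give the background and the statement to be proved. The proofs are in Section~\ref{sec:analysis}, and the examples are in Section~\ref{sec:examples}.

Theorem~\ref{thm:sgd} proves Yao's SGD recursion at full strength, as a consequence of a sharper one. Its summed form differs from the printed one by a factor $\alpha$ in the bias, which is a slip in the original geometric sum.

Theorem~\ref{thm:gtd} treats the four algorithms, under the sampling model used in Yao's proofs. The bounds for Expected GTD and R1-GTD hold as printed, after an explicit waiting time. The bounds for Impression GTD and \atd{} are false in the Euclidean norm, and we prove them in a norm that dominates it. For \atd{} the printed rate is false in every norm at the largest permitted step-size. We prove that rate on the lower half of the step-size range, and a slower linear rate on the whole range. Yao's separate $O(1/t)$ bound (Theorem 1 there) is false and is not used.

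\section{Background, Related Work \& Discussions}\label{sec:background}

\subsection{The TD solution}
A sampled transition consists of feature vectors $\phi,\phi'\in\RR^d$ and a reward $r$. With discount factor $\gamma$, put
\[
\hat A=\phi(\gamma\phi'-\phi)^\tr,\qquad \hat b=r\phi,\qquad A=\EE\hat A,\qquad b=\EE\hat b .
\]
The TD solution $\theta^*$ satisfies $A\theta^*+b=0$. It minimizes $\norm{A\theta+b}^2$, the squared norm of the expected update (NEU). Let $\Sigma_A$ and $\Sigma_b$ hold the entrywise standard deviations of $\hat A$ and $\hat b$. Unmarked norms are Euclidean for vectors and spectral for matrices. For the GTD problem we write
\[
a=\norm{A}^2,\qquad \mu=\sigma_{\min}^2(A),\qquad s=\norm{\Sigma_A}^2 .
\]

\subsection{The original argument}
Yao's proof of the SGD rate bounds the function gap below by the gradient norm, and then bounds the gradient norm below by the distance to the optimum. The second step uses an auxiliary notion of convexity. The GTD rates then rest on a further lemma, which splits the update into several perturbation terms to show that NEU is $L$-$\lambda$ smooth. That lemma uses the identity $\norm{Mx}=\norm{M^\tr x}$, which fails for general matrices, and its conclusion is false (Section~\ref{ex:two}).

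We pass directly from the function gap to the distance for SGD. For GTD we dispense with the reduction to SGD altogether.

\subsection{Related work}
Our SGD proof follows the proof of Theorem 3.1 of \citet{gower}, except that it keeps a function-gap term which they discard. The idea of keeping this term is Yao's. We bound it by quadratic growth, which \citet[Theorem 1]{nng} deduce from strong quasi-convexity by repeated integration along a ray. We include an integrating-factor version of their argument.

Separating the noise at the optimum from the rest of the noise is standard \citep{moulines,needell}. Norms weighted by the inverse Hessian appear in least-squares SGD, for example in \citet{jain} and \citet{berthier}. What we add is the choice of weight that suits a product of two independent matrix estimates.

\citet{qian} analyze a closely related single-step-size method with Markovian data and decreasing step-sizes. \citet{raj} prove $O(1/t)$ rates for saddle-point GTD. We know of no earlier proof of Yao's linear rates besides the original argument.

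\section{Mini-batch GTD}\label{sec:gtd}
Let $\tilde A_1$ be the average of $\hat A$ over a batch of $m_1$ transitions. Let $(\tilde A_2,\tilde b_2)$ be the average of $(\hat A,\hat b)$ over another batch of $m_2$ transitions. The generic update is
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t-\alpha G(\theta_t),\qquad G(\theta)=\tilde A_1^\tr(\tilde A_2\theta+\tilde b_2).
\end{equation}
Impression GTD, Expected GTD \citep{yaoliu}, \atd{} \citep{gtd} and R1-GTD correspond to the batch sizes in Table~\ref{tab}.

\begin{assumption}\label{ass}
The matrix $A$ is non-singular, and $\hat A,\hat b$ have finite second moments. At each step, the $m_1+m_2$ transitions are i.i.d.\ and independent of the past.
\end{assumption}

Yao's proofs use this model, since they take expectations over both batches with $\theta_t$ held fixed. It does not describe an implementation that reuses one growing buffer, for which the claimed bounds can fail (Section~\ref{ex:five}).

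Write $\Delta_t=\theta_t-\theta^*$, $s_i=s/m_i$ and $K=a+s_1$. Yao's noise constants are\footnote{Here $\sigma_v^2$ refers to the batched direction $G$, the object of Yao's smoothness lemma. If it referred to a single pair of transitions, $\zeta$ below could be negative for large batches.}
\[
\sigma^2=\frac{16K}{m_2}\bigl(s\norm{\theta^*}^2+\norm{\Sigma_b}^2\bigr),\qquad
\sigma_v^2=\inf_\theta\EE\norm{G(\theta)-\EE G(\theta)}^2 .
\]
With the constants of Table~\ref{tab}, all four parts of Yao's Theorem 3 take the same form. For $0<\alpha\le\bar\alpha$, they claim
\begin{equation}\label{eq:claim}
\EE\norm{\Delta_{t+1}}^2\le q\,\EE\norm{\Delta_t}^2+\zeta,
\end{equation}
where
\[
q=1-\mu\alpha-\mu^2\alpha\Bigl(\frac1{\hat L}-\alpha\Bigr)+\eta\alpha,\qquad
\zeta=\alpha\bar\alpha(\sigma^2-\sigma_v^2)+\frac{\alpha^2\sigma_v^2}{m_1m_2}.
\]
The claim is made for $m\ge s/\sqrt{2\mu a}$ in the first row. In the other rows it is made after a waiting time, for a given $\epsilon>0$.

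\begin{table}[h]
\centering
\begin{tabular}{lllll}
\toprule
 & $(m_1,m_2)$ & $1/\bar\alpha$ & $\hat L$ & $\eta$\\
\midrule
Impression GTD & $(m,m)$ & $4a+5s/m$ & $4a+5s/m$ & $2\bar\alpha s^2/m^2$\\
Expected GTD & $(t/2,t/2)$ & $4a$ & $4a+5\epsilon$ & $2\bar\alpha\epsilon^2$\\
\atd & $(t,1)$ & $\max\{4a,s\}$ & $4a+s+4\epsilon$ & $\bar\alpha s\epsilon$\\
R1-GTD & $(1,t)$ & $4(a+s)$ & $4(a+s)+\epsilon$ & $\bar\alpha s\epsilon$\\
\bottomrule
\end{tabular}
\caption{The constants of Yao's Theorem 3. For odd $t$, round $t/2$ up.}\label{tab}
\end{table}

\section{Analysis}\label{sec:analysis}
We prove the SGD rate first and the GTD rates second. Either part can be read alone.

\subsection{The SGD rate}
Let $f:\RR^d\to\RR$ be differentiable with a global minimizer $x^*$, and put $F=f-f(x^*)$. Let $g(x)$ be a random vector with mean $\nabla f(x)$. In this subsection, $\mu,L>0$ and $\lambda,\sigma^2\ge0$ are general constants.

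\begin{definition}
The function $f$ is \emph{$\mu$-strongly quasi-convex} if, for all $x$,
\begin{equation}\label{eq:qc}
\nabla f(x)^\tr(x-x^*)\ge F(x)+\tfrac\mu2\norm{x-x^*}^2 .
\end{equation}
The pair $(f,g)$ is \emph{$L$-$\lambda$ smooth} with noise $\sigma^2$ if, for all $x$,
\begin{equation}\label{eq:smooth}
\EE\norm{g(x)}^2\le 2LF(x)+\lambda\norm{x-x^*}^2+\sigma^2 .
\end{equation}
\end{definition}

SGD sets $x_{t+1}=x_t-\alpha_t\bar g(x_t)$, where $\bar g$ averages $m$ fresh independent copies of $g$. Let $v(x)=\EE\norm{g(x)-\nabla f(x)}^2$ and $\sigma_v^2=\inf_x v(x)$. Define
\begin{align*}
\rho(\alpha)&=1-2\mu\alpha+(L\mu+\lambda)\alpha^2, &
N&=\sigma^2-\sigma_v^2+\frac{\sigma_v^2}{m},\\
q(\alpha)&=1-\Bigl(\mu-\frac\lambda L\Bigr)\alpha-\mu^2\alpha\Bigl(\frac1L-\alpha\Bigr), &
\zeta(\alpha)&=\frac\alpha L(\sigma^2-\sigma_v^2)+\frac{\alpha^2\sigma_v^2}{m}.
\end{align*}
The second line contains Yao's constants.

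\begin{thm}[Rate of SGD]\label{thm:sgd}
Suppose that \eqref{eq:qc} and \eqref{eq:smooth} hold and that $0<\alpha_t\le1/L$.\footnote{Yao's proof of the recursion also imposes $\alpha_t\le 1/L$. For large steps the recursion fails, even for gradient descent on a quadratic with eigenvalues $\mu<L$.} Then
\begin{equation}\label{eq:sgd}
\EE\norm{x_{t+1}-x^*}^2\le\rho(\alpha_t)\,\EE\norm{x_t-x^*}^2+\alpha_t^2N
\le q(\alpha_t)\,\EE\norm{x_t-x^*}^2+\zeta(\alpha_t).
\end{equation}
If $\lambda\le L\mu$ and $\alpha_t=\alpha$, then $0\le q(\alpha)<1$ and
\begin{equation}\label{eq:sum}
\EE\norm{x_t-x^*}^2\le q(\alpha)^t\,\EE\norm{x_0-x^*}^2
+\frac{m(\sigma^2-\sigma_v^2)+L\alpha\sigma_v^2}{Lm\bigl[\mu-\lambda/L+\mu^2(1/L-\alpha)\bigr]},
\end{equation}
except at $(\lambda,\alpha)=(L\mu,1/L)$, where the denominator vanishes.
\end{thm}

\begin{proof}
Fix $x$ and put $\Delta=x-x^*$. By \eqref{eq:qc}, the nonnegative function $\psi(\tau)=F(x^*+\tau\Delta)/\tau$ satisfies $\psi'(\tau)\ge\frac\mu2\norm\Delta^2$ on $(0,1]$. Its value at $\tau=1$ therefore obeys
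\begin{equation}\label{eq:growth}
F(x)\ge\tfrac\mu2\norm\Delta^2 .
\end{equation}

Averaging divides the variance by $m$, so $\EE\norm{\bar g(x)}^2=\EE\norm{g(x)}^2-(1-\frac1m)v(x)$. Expand the square and apply \eqref{eq:qc} and \eqref{eq:smooth}:
\[
\EE\norm{\Delta-\alpha\bar g(x)}^2\le\norm\Delta^2-\alpha\bigl(2F(x)+\mu\norm\Delta^2\bigr)
+\alpha^2\bigl(2LF(x)+\lambda\norm\Delta^2+N\bigr).
\]
The coefficient of $F(x)$ is $-2\alpha(1-\alpha L)\le0$. Substituting \eqref{eq:growth} gives $\rho(\alpha)\norm\Delta^2+\alpha^2N$, and averaging over $x=x_t$ proves the first inequality in \eqref{eq:sgd}.

It remains to compare constants. By \eqref{eq:qc}, \eqref{eq:smooth} and \eqref{eq:growth},
\[
2\mu F(x)\le2\mu\nabla f(x)^\tr\Delta-\mu^2\norm\Delta^2\le\norm{\nabla f(x)}^2\le2(L+\lambda/\mu)F(x)+\sigma^2 .
\]
Since $F$ is unbounded, $\mu^2\le L\mu+\lambda$. Hence $\rho(\alpha)\ge(1-\mu\alpha)^2\ge0$ and
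\[
q(\alpha)-\rho(\alpha)=\alpha(1/L-\alpha)(L\mu+\lambda-\mu^2)\ge0 .
\]
Also $\sigma_v^2\le\EE\norm{g(x^*)}^2\le\sigma^2$, so $\alpha^2N\le\zeta(\alpha)$. This completes \eqref{eq:sgd}. Iterating gives \eqref{eq:sum}, whose last term is $\zeta(\alpha)/(1-q(\alpha))$.
\end{proof}

The first inequality in \eqref{eq:sgd} says more than the second. It gives a linear rate for every $\lambda$, once also $\alpha<2\mu/(L\mu+\lambda)$. Its bias, $\alpha N/(2\mu-(L\mu+\lambda)\alpha)$, tends to zero with $\alpha$.

\subsection{The GTD rates}
We return to the notation of Section~\ref{sec:gtd}. In the Euclidean norm, the drift of \eqref{eq:update} is $\norm{A\Delta}^2$, while $\EE\norm{\tilde A_2\Delta}^2$ can be as large as $\norm{A\Delta}^2+s_2\norm\Delta^2$. We choose a norm whose drift is exactly the latter expression. For $c\ge0$, put
\[
P=I+c(A^\tr A)^{-1},\qquad \norm x_c^2=x^\tr Px,\qquad \kappa=a+c+s_1(1+c/\mu).
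\]
The matching weight is $c=s_2$, and $c=0$ gives the Euclidean norm. Let $\xi=\tilde A_2\theta^*+\tilde b_2$ and $\nu=\EE\norm\xi^2$.

\begin{lem}[One step of GTD]\label{lem:step}
Under Assumption~\ref{ass}, let $0\le c\le s_2$, $p>1$, $p'=p/(p-1)$ and $0<p\alpha\kappa\le2$. Then
\[
\EE\norm{\Delta_{t+1}}_c^2\le\bigl[1-2\mu\alpha+p\alpha^2\kappa(\mu+s_2-c)\bigr]\EE\norm{\Delta_t}_c^2+p'\alpha^2\kappa\nu .
\]
\end{lem}

\begin{proof}
The standard deviation of a sum is at most the sum of the standard deviations. So, for fixed $x$,
\begin{equation}\label{eq:var}
\EE\norm{(\tilde A_i-A)x}^2\le\frac1{m_i}\sum_j\Bigl(\sum_k\Sigma_A(j,k)\,|x_k|\Bigr)^2\le s_i\norm x^2 .
\end{equation}
The same bound holds for $(\tilde A_i-A)^\tr$, because $\norm{\Sigma_A^\tr}=\norm{\Sigma_A}$. Now $APA^\tr=AA^\tr+cI$ and $P\preceq(1+c/\mu)I$. Thus, for fixed $u$,
\begin{equation}\label{eq:outer}
\EE\norm{\tilde A_1^\tr u}_c^2=\norm{A^\tr u}_c^2+\EE\norm{(\tilde A_1-A)^\tr u}_c^2\le\kappa\norm u^2 .
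\end{equation}

Condition on $\Delta_t=\Delta$. The direction $G=\tilde A_1^\tr(\tilde A_2\Delta+\xi)$ has mean $A^\tr A\Delta$, so the drift is
\[
R:=\Delta^\tr P\,\EE G=\norm{A\Delta}^2+c\norm\Delta^2\ge\mu\norm\Delta_c^2 .
\]
Apply \eqref{eq:outer} conditionally on the second batch. Then use $\norm{y+z}^2\le p\norm y^2+p'\norm z^2$ and \eqref{eq:var}:
\[
\EE\norm G_c^2\le p\kappa\bigl(\norm{A\Delta}^2+s_2\norm\Delta^2\bigr)+p'\kappa\nu
\le p\kappa\bigl(R+(s_2-c)\norm\Delta_c^2\bigr)+p'\kappa\nu .
\]
Insert this into $\EE\norm{\Delta-\alpha G}_c^2=\norm\Delta_c^2-2\alpha R+\alpha^2\EE\norm G_c^2$. The coefficient of $R$ is $-\alpha(2-p\alpha\kappa)\le0$, so we may replace $R$ by $\mu\norm\Delta_c^2$.
\end{proof}

This lemma is the whole convergence argument. With $c=s_2$ and $p$ close to $1$, it gives a linear rate for \emph{any} fixed batch sizes whenever $\alpha<2/\kappa$. That threshold is sharp: for $d=1$ and zero rewards, each step multiplies $\EE\Delta_t^2$ by exactly $1-\mu\alpha(2-\alpha\kappa)$.

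What remains is to substitute the constants of Table~\ref{tab}. Normalize the weighted norm by
\[
W(x)=\frac{\norm x_{s_2}^2}{1+s_2/a},\qquad\text{so that}\qquad
\norm x^2\le W(x)\le\frac{1+s_2/\mu}{1+s_2/a}\,\norm x^2 .
\]
The weighted form of \eqref{eq:claim} is
\begin{equation}\label{eq:weighted}
\EE W(\Delta_{t+1})\le q\,\EE W(\Delta_t)+\zeta .
\end{equation}
We use it only when $m_2$ is constant, so $W$ does not change with $t$.

\begin{thm}[Rates of the four algorithms]\label{thm:gtd}
Let Assumption~\ref{ass} hold, let $0<\alpha\le\bar\alpha$ and $\epsilon>0$, and put $t_0=20s/\mu$.
\begin{enumerate}
\item \emph{Impression GTD.} If $m\ge s/\sqrt{2\mu a}$, then \eqref{eq:weighted} holds with $0<q<1$. Consequently,
\[
\EE\norm{\Delta_t}^2\le q^t\,\EE W(\Delta_0)+\frac{\zeta}{1-q}.
\]
If $m\ge s/\mu$, then \eqref{eq:claim} holds as well.
\item \emph{Expected GTD.} Inequality \eqref{eq:claim} holds for $t>t_0$.
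\item \emph{\atd.} Let $t>t_0$. Inequality \eqref{eq:weighted} holds if $\alpha\le\bar\alpha/2$. For every $\alpha\le\bar\alpha$, it holds with $1-\mu\alpha/4$ in place of $q$.
\item \emph{R1-GTD.} Inequality \eqref{eq:claim} holds for $t>t_0$.
\end{enumerate}
In each case, $\zeta$ may be replaced by $\frac34\alpha^2\sigma^2$, which is no larger.
\end{thm}

\begin{proof}
Since $\xi=(\tilde A_2-A)\theta^*+(\tilde b_2-b)$, inequality \eqref{eq:var} gives $K\nu\le\sigma^2/8$. By \eqref{eq:outer} with $c=0$, we have $\sigma_v^2\le\EE\norm{G(\theta^*)}^2\le K\nu$. Hence
\[
6\alpha^2K\nu\le\tfrac34\alpha^2\sigma^2\le\zeta .
\]
Put $\beta=\alpha/\bar\alpha$ and $D=p\bar\alpha\kappa(\mu+s_2-c)/\mu$. Lemma~\ref{lem:step} applies if $D\le2$, and its contraction factor is $1-\mu\alpha(2-\beta D)$. Every row of Table~\ref{tab} has $\hat L\ge1/\bar\alpha\ge4\mu$, so
\[
q\ge1-\mu\alpha(5-\beta)/4+\eta\alpha>0 .
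\]
After dividing the lemma by $1+c/a$, it therefore suffices to check $D\le2$ and
\begin{equation}\label{eq:check}
\beta\Bigl(D-\frac14\Bigr)\le\frac34+\frac\eta\mu,\qquad \frac{p'\kappa}{1+c/a}\le6K .
\end{equation}
The first of these holds whenever $D\le1+\eta/\mu$.

1. Take $c=s_2$ and $p=2$. The batch condition says $s_1^2\le2\mu a$. It gives $\eta<\mu$, and hence $q<1$. It also gives $\kappa=a+2s_1+s_1^2/\mu\le3K$. Finally, $D=2\bar\alpha\kappa\le1+\eta/\mu$. If $m\ge s/\mu$, take $c=0$ instead. Then $\kappa=K$ and $D\le4\bar\alpha K\le1$.

2. Take $c=0$ and $p=2$. Then $\kappa=K$ and $s_1=s_2\le\mu/10$, so $D=\frac12(1+s_1/a)(1+s_2/\mu)\le1$.

3. Take $c=s_2=s$ and $p=4/3$, so $p'=4$. As $s_1\le\mu/20$, we have $\kappa\le\frac{21}{20}(a+s)$, which gives the second condition in \eqref{eq:check}. Since $\bar\alpha(a+s)\le5/4$, we get $D\le7/4$. The first condition thus holds for $\beta\le1/2$. For all $\beta\le1$, the contraction factor is at most $1-\mu\alpha/4$.

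4. Take $c=0$ and $p=2$. Then $\kappa=K=a+s$ and $D=\frac12(1+s_2/\mu)\le1$.
\end{proof}

\section{Counterexamples}\label{sec:examples}
These examples explain why our statements differ from the printed ones. The proofs above do not depend on them.

\subsection{Two states: the norm and the waiting time}\label{ex:two}
Let the current and next states $z,z'$ be independent uniform signs. Take $\phi=(1,z/10)^\tr$, $\gamma=1/2$ and zero rewards. Then $\theta^*=0$, $\sigma^2=\zeta=0$, and
\[
\hat A=\begin{pmatrix}-1/2&(z'/2-z)/10\\-z/20&(zz'/2-1)/100\end{pmatrix},\qquad
A=\begin{pmatrix}-1/2&0\\0&-1/100\end{pmatrix}.
\]
So $a=1/4$ and $\mu=10^{-4}$. The entries of $\hat A$ have variances $0$, $1/80$, $1/400$ and $1/40000$, whose sum bounds $s$. Thus $s<0.016$.

Take one step from $\theta_t=(0,1)^\tr$ with $\alpha=1/2$. The second coordinate of $\theta_{t+1}$ has mean $1-\mu/2$. Given the second batch, the first coordinate of $G$ has mean $-\frac12(\tilde A_2)_{12}$, so its second moment is at least $1/(320m_2)$. For $m_2\le3$ and any $m_1$,
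\[
\EE\norm{\theta_{t+1}}^2\ge1-10^{-4}+\frac1{3840}>1=\norm{\theta_t}^2 .
\]
Yet $\alpha\le\bar\alpha$, $\hat L<2$ and $\eta<\mu$, and hence $q<1$, in each of the following cases:
\begin{itemize}
\item Impression GTD with $m=3$, which meets the batch condition because $s/\sqrt{2\mu a}<2.3$;
\item \atd{} with small $\epsilon$, started from this point at any time $t$;
\item R1-GTD started from this point at $t=3$, with $\epsilon=s/3$.
\end{itemize}
So \eqref{eq:claim} fails for the first two algorithms. For the third, the waiting time cannot be just the condition $s/t\le\epsilon$.

The first case also refutes Yao's smoothness lemma for NEU. With $L=\hat L$ and $\lambda=\eta\hat L$, that lemma asserts $\EE\norm G^2\le2L\mu+\lambda<6\cdot10^{-4}$. In fact $\EE\norm G^2\ge1/960$.

\subsection{Five states: the step-size and the sampling model}\label{ex:five}
Sample states uniformly and independently on a deterministic cycle of length five. Let $\phi$ be the indicator of one marked state, and let all rewards be zero. Then $\hat A=-1$ with probability $1/5$, and $\hat A=0$ otherwise. So $a=\mu=1/25$, $s=4/25$ and $\zeta=0$. Take $\alpha=25/4$, which equals $\bar\alpha$ for both \atd{} and Expected GTD.

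Under Assumption~\ref{ass}, a step of \atd{} multiplies $\EE\theta_t^2$ by
\[
1-2\alpha a+\alpha^2(a+s/t)(a+s)\ge\tfrac{26}{32},
\]
whereas $q\to25/32$ as $\epsilon\to0$. Since $d=1$, no change of norm restores the printed rate at this step-size.

Now suppose that either algorithm collects one transition per step and reuses its accumulated data. With probability $5^{-t}$, the first $t$ transitions all start at the marked state. On this event, every update multiplies $\theta$ by $-21/4$. As $(21/4)^2>5$, we get $\EE\theta_t^2\to\infty$ from any nonzero start. Independence from the past therefore cannot be dropped from Assumption~\ref{ass}.

\subsection{One state: the bias}
Take $\phi=\phi'=1$, $\gamma=1/2$, $m_1=m_2=1$, $\alpha=1/2$, and independent uniform rewards $r_t=\pm1$. Then $\theta_{t+1}=\frac78\theta_t+\frac14r_t$. This is SGD on $f(\theta)=\theta^2/8$, with $L=\mu=\sigma^2=\sigma_v^2=1/4$ and $\lambda=0$.

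Both inequalities in \eqref{eq:sgd} are equalities here, and $\EE\theta_t^2\to4/15$, the last term of \eqref{eq:sum}. The bias printed in Yao's Theorem 2 has an extra factor $\alpha$ and equals $2/15$, which is too small.

Yao's Theorem 1 bounds $\min_{k<t}\norm{A\theta_k+b}^2$ by $\max\{C_1/t-C_2\sigma_v^2,0\}$, with positive constants $C_1,C_2$. That would force some iterate to equal $\theta^*=0$. But if $\theta_0$ is irrational, so is every iterate.

\section{Conclusion and Discussion}
Each linear rate comes from one expansion of a square. For SGD, quadratic growth closes the recursion and improves its constants. For GTD, adding $s_2(A^\tr A)^{-1}$ to the metric makes the drift absorb the noise of the second batch, and the four algorithms become four substitutions into Lemma~\ref{lem:step}.

We have not optimized the constant $20$ in the waiting time, or the fraction $1/2$ for \atd. Our results also do not cover reused buffers or Markovian data. Section~\ref{ex:five} shows that a theorem for reused buffers would need different hypotheses, such as smaller steps, or a guarantee weaker than a mean-square bound.

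\end{document}
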